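# Lower Bounds for Bisimulation Checking and Contraction in LFD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koudijs introduced dependence bisimulations for the logic of functional dependence (LFD), proposed them as a way to check bisimilarity efficiently, and used them to replace tree models by finite ones. We prove limits on both uses. When the set of variables is part of the input, it is NP-hard to tell whether a model with $n$ assignments has a bisimilar copy with at most $n^{\varepsilon}$ assignments or none with fewer than $n^{1-\varepsilon}$. Hence bisimilarity has polynomial-time canonical forms only if P = NP, although it has a polynomial-time complete invariant. These results concern models without predicates. With predicates of bounded arity, exact minimization is NP-complete for three variables and tractable for two. Under the Orthogonal Vectors Hypothesis, checking bisimilarity in truly subquadratic time requires exponential dependence on the number of variables.

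## 1 Introduction

The logic LFD of Baltag & van Benthem [1] is interpreted on dependence models, which are structures equipped with a set of admissible variable assignments. Such a model can be read as a table, and the logic describes what stays fixed when we pass from one row to another while keeping some columns unchanged. Koudijs [9] and Grädel & Pützstück [7] found the matching notion of bisimulation, and [3] relates LFD to the Guarded Fragment.

In basic modal logic, bisimulation is also an algorithmic tool. Bisimilarity can be checked in nearly linear time [11], and merging bisimilar states gives the smallest model in the bisimulation class. For LFD, merging does not work. Consider addition modulo 2:

| $x$ | $y$ | $z$ |
|---|---|---|
| 0 | 0 | 0 |
| 0 | 1 | 1 |
| 1 | 0 | 1 |
| 1 | 1 | 0 |

At each row, any two variables determine the third, and no variable determines another. All four rows are therefore bisimilar, yet collapsing them would make every dependence statement true. The addition table modulo any $q\geq 2$ is bisimilar to this one. So a large table can have a small bisimilar copy that is not obtained by merging bisimilar rows, and we ask whether such copies can be found.

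The finite model construction of [9] produces bisimilar copies whose size is bounded by an iterated exponential. One could hope to improve it to an efficient construction that comes close to the best size for each input. Our main result (Theorem 4.2) excludes this unless P = NP, even when a finite model is supplied and there are no predicates. If the number of variables is unbounded, no polynomial-time algorithm approximates the least number of rows within a factor $n^{1-\varepsilon}$. Returning the input unchanged achieves the factor $n$, so the exponent is optimal. It follows that canonical representatives of bisimulation classes can be computed in polynomial time if and only if P = NP. For a fixed number of variables and predicates of bounded arity, exact minimization is tractable with two variables and NP-complete with three.

We also examine the suggestion in [9] that dependence bisimulations avoid an exponential blow-up in the number $k$ of variables. Tables with $n\geq n'$ rows can indeed be compared in time $n^2n'$, and also in time $2^kn$, up to factors polynomial in $k$ and $\log n$. Under the Orthogonal Vectors Hypothesis, one cannot have both a subexponential dependence on $k$ and an exponent of $n$ below 2.

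The closest earlier results concern other logics. Bárány, Gottlob & Otto [2] compute canonical forms for guarded bisimilarity in polynomial time for each fixed signature. Our construction shows that this cannot be done uniformly in the signature unless P = NP. Grohe [8] proved that equivalence in $k$-variable logic, for $k\geq3$, has no polynomial-time canonization unless NP $\subseteq$ P/poly, and our use of model size as an obstacle to canonization is in the spirit of his work. The distinction between complete invariants and canonical forms was studied by Blass & Gurevich [5].

## 2 Preliminaries

All vocabularies $(V,\tau)$ and all models are finite, and $V\neq\emptyset$.

**Definition 2.1 (Dependence Models).** A *dependence model* $\mathbb M=(M,A)$ consists of a relational $\tau$-structure $M$ and a non-empty *team* $A\subseteq M^V$, whose members we call assignments or *rows*. It is *pure* if $\tau=\emptyset$. A pure model is given to an algorithm as a table.

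We write $s=_Xt$ if $s$ and $t$ agree on $X\subseteq V$, and $[s]_X$ for the *$X$-class* $\{t\in A\mid s=_Xt\}$. The *agreement set* of $s$ and $t$ is $V^{s,t}=\{y\mid s(y)=t(y)\}$.

**Definition 2.2 (Syntax and Semantics).** The formulas of LFD are given by
$$\varphi::=P\mathbf x\mid D_Xy\mid\neg\varphi\mid\varphi\wedge\varphi\mid\mathbb D_X\varphi .$$
A row $s$ satisfies $P\mathbf x$ if $s(\mathbf x)\in P^M$. It satisfies $D_Xy$ if $y$ is constant on $[s]_X$, and $\mathbb D_X\varphi$ if $\varphi$ holds throughout $[s]_X$.

Put $D^s_X=\{y\mid s\models D_Xy\}$, and call $X$ *closed at $s$* if $D^s_X=X$. Every set $V^{s,t}$ is closed at $s$.

**Definition 2.3 (Dependence Bisimulation [9]).** A non-empty relation $Z\subseteq A\times A'$ is a *dependence bisimulation* if each $(s,s')\in Z$ satisfies:

- **(Atom)** $s$ and $s'$ satisfy the same atoms $P\mathbf x$.
- **(Forth)** For each $t\in A$, the set $V^{s,t}$ is closed at $s'$, and some $t'$ has $(t,t')\in Z$ and $V^{s,t}\subseteq V^{s',t'}$.
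- **(Back)** The same with the two models exchanged.

We write $\mathbb M\sim\mathbb M'$ if such a relation exists, and $\mathrm{opt}(\mathbb M)$ for the least number of rows of a model bisimilar to $\mathbb M$. Dependence bisimulations are total, and they preserve LFD-formulas [9, Proposition 3.1].

For a family $\mathcal X\subseteq\mathcal P(V)$, call a non-empty relation $Z$ an *$\mathcal X$-bisimulation* if each $(s,s')\in Z$ satisfies (Atom) and, for every $X\in\mathcal X$, we have $D^s_X=D^{s'}_X$ and each row of either $[s]_X$ or $[s']_X$ is related to a row of the other. The next lemma restates an observation of [9].

**Lemma 2.1.** *Every dependence bisimulation is an $\mathcal X$-bisimulation. The converse holds if $\mathcal X$ contains all agreement sets of both models.*

*Proof.* The first claim follows from invariance and the fact that $t\in[s]_X$ means $X\subseteq V^{s,t}$. For the second, take $X=V^{s,t}$. It is closed at $s$, hence at $s'$, and $t$ has a partner in $[s']_X$. This gives (Forth), and (Back) is symmetric. ∎

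Taking $\mathcal X=\mathcal P(V)$ shows that dependence bisimulations are closed under composition, converse and union.

### 2.1 Labelled Teams

Two of our reductions are easier to describe with labels in place of dependence atoms.

**Definition 2.4 (Labelled Teams).** A *labelled team* is a team $A$ over $V$ with a map $\gamma:A\to\Theta$ into a finite set disjoint from $V$. A *plain bisimulation* is a non-empty relation that preserves labels and satisfies (Forth) and (Back) without the closedness requirement. The *spectrum* of a row $s$ is
$$\{(X,\theta)\mid [s]_X\text{ contains a row labelled }\theta\}.$$

Plain bisimulations are total and preserve spectra. Conversely, suppose that two teams use the same labels, and that in both the spectrum of a row is the same function of its label. Then equality of labels is a plain bisimulation.

We turn a labelled team $A$ into a pure model $\widehat A$ over $V\cup\Theta$. For each $s\in A$ it contains:

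- the row $\hat s$, which extends $s$ by the value $0$ on all of $\Theta$;
- for each $y\in V\cup\{\gamma(s)\}$, a row $s^y$, obtained from $\hat s$ by giving $y$ a value that occurs nowhere else.

Thus $\widehat A$ has $(|V|+2)|A|$ rows.

**Lemma 2.2 (Label Elimination).**

1. *Labelled teams $A,C$ over $V,\Theta$ are plainly bisimilar iff $\widehat A\sim\widehat C$.*
2. *If $\mathbb N\sim\widehat A$, there is a labelled team $B$ plainly bisimilar to $A$ such that, for each $\theta$, the model $\mathbb N$ has at least as many rows, and at least as many objects, as $B$ has rows labelled $\theta$.*

*Proof.* Let $X\subseteq V\cup\Theta$. If $y\in X$, the $X$-class of $s^y$ is a singleton. The $X$-class of $\hat s$, and of each $s^y$ with $y\notin X$, consists of all $\hat t$ and $t^{y'}$ with $t\in[s]_{X\cap V}$ and $y'\notin X$. The variables constant on this class are those of $X$, together with the labels that do not occur in $[s]_{X\cap V}$. Hence, for a plain bisimulation between $A$ and $C$, the pairs $(\hat s,\hat t)$ and $(s^y,t^y)$ with $s$ related to $t$ form a $\mathcal P(V\cup\Theta)$-bisimulation. This gives one direction of (1).

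Now let $Z$ be a dependence bisimulation between $\widehat A$ and $\mathbb N$. Call $y$ a *key* at a row if $D_yy'$ holds there for all $y'$. The variable $y$ is a key at $s^y$. No $y$ is a key at $\hat s$, because there is a row $s^{y'}$ with $y'\neq y$. Moreover, $\gamma(s)$ is the only $\theta$ with $\hat s\not\models D_V\theta$.

Let $B$ consist of the restrictions $r{\restriction}V$ of the rows $r$ of $\mathbb N$ that have no key. Label $r{\restriction}V$ by the unique $\theta$ with $r\not\models D_V\theta$, which depends only on $r{\restriction}V$. By invariance, $Z$ pairs rows without a key only with rows without a key. So $\{(s,r{\restriction}V)\mid(\hat s,r)\in Z\}$ is a plain bisimulation. If $\mathbb N=\widehat C$, then $B=C$, which completes (1).

Clearly $B$ has no more rows than $\mathbb N$. If $(\hat s,r)\in Z$ and $\gamma(s)=\theta$, then (Forth) applied to $s^\theta$ gives a row $r'=_Vr$ at which $\theta$ is a key. The object $r'(\theta)$ determines $r{\restriction}V$. So distinct rows of $B$ labelled $\theta$ yield distinct objects. ∎

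## 3 Checking Bisimilarity

We first make the procedure suggested in [9] precise. The notation $\tilde O$ hides factors polynomial in $k$ and $\log n$.

**Proposition 3.1.** *Bisimilarity of pure models $\mathbb M,\mathbb M'$ with $k$ variables and $n\geq n'$ rows can be decided in time $\tilde O(2^kn)$, and also in time $\tilde O(n^2n')$.*

*Proof.* Given $\mathcal X$, build a transition system whose states are the rows of the two models and the pairs $(X,K)$, where $X\in\mathcal X$ and $K$ is an $X$-class of either model. Label $(X,K)$ by $X$ and the set of variables constant on $K$. Put transitions in both directions between $(X,K)$ and the members of $K$. The greatest modal bisimulation $\approx$ on this system can be computed in time $\tilde O(|\mathcal X|n)$ [11]. On rows it gives the greatest $\mathcal X$-bisimulation between the models, if there is one, and within each model. Taking $\mathcal X=\mathcal P(V)$ proves the first bound.

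For the second, let $\mathcal X$ consist of the at most $n'^2$ agreement sets of $\mathbb M'$, and put $Z={\approx}\cap(A\times A')$. By Lemma 2.1, $\approx$ is bisimilarity on $A'$. Suppose that the models are bisimilar and $(s,s')\in Z$. Some $s''\in A'$ is bisimilar to $s$. Then $s''\approx s\approx s'$, so $s'$ is bisimilar to $s$ as well. Hence the models are bisimilar iff $Z$ is a dependence bisimulation.

The relation $Z$ satisfies (Back) by the choice of $\mathcal X$. Reject if some $s\in A$ has no partner. Otherwise it suffices to test (Forth) for one partner of each $s$, since all its partners are bisimilar. This takes one scan of $A'$ for each pair $s,t\in A$. ∎

Predicates of bounded arity only add labels to the rows in this system, so bisimilarity remains in P with them.

**Proposition 3.2 (Complete Invariant).** *There is a polynomial-time function $I$ on pure models such that $I(\mathbb M)=I(\mathbb M')$ iff $\mathbb M\sim\mathbb M'$.*

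*Proof.* For $B\subseteq A$, let $\max(s,B)$ be the sorted list of the inclusion-maximal sets among the $V^{s,t}$ with $t\in B$. It determines, and is determined by, the family of all $X$ for which $[s]_X$ meets $B$.

We assign signatures in rounds. Let $L_r$ be the sorted list of distinct signatures of round $r$, and let the *$r$-name* of a row be the position of its signature in $L_r$. The signature of $s$ in round $0$ lists $\max(s,\{t\mid t(y)\neq s(y)\})$ for each $y$, so it records exactly the dependence atoms true at $s$. The signature in round $r+1$ consists of the $r$-name of $s$ and, for each $r$-name $c$, the list $\max(s,\{t\mid t\text{ has }r\text{-name }c\})$. Put $I(\mathbb M)=(V,L_0,\dots,L_{r+1})$ for the least $r$ with $|L_{r+1}|=|L_r|$. Note that $r<|A|$.

For bisimilar models, induction on $r$ using totality shows that the lists coincide and that related rows receive equal names. Conversely, suppose that the invariants are equal. For the final $r$, the $r$-name of a row determines its signatures in rounds $0$ and $r+1$, in the same way in both models. So equality of $r$-names is a $\mathcal P(V)$-bisimulation. ∎

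The *Orthogonal Vectors Hypothesis* (OVH, see [12]) states that for every $\delta>0$ there is a $c$ such that no $O(N^{2-\delta})$-time algorithm decides, for two sets of $N$ vectors in $\{0,1\}^{c\log N}$, whether some vector of the first is orthogonal to some vector of the second. The Exponential Time Hypothesis has recently been reported false (see [10]). We assume only OVH, which to our knowledge is open, and only in the next theorem.

**Theorem 3.1 (Quadratic Lower Bound).** *Assume OVH. For no $\varepsilon>0$ and $C\geq0$ can bisimilarity of pure models with $k$ variables and $n\geq n'$ rows be decided in time $2^{o(k)}\,n^{2-\varepsilon}\,n'^{\,C}$.*

*Proof.* We may assume $\varepsilon<1$. Let $\mathcal A,\mathcal B$ be the two sets of vectors. We treat them as disjoint and assume that neither contains the zero vector. For a constant $\ell$ chosen below, pad each vector $e$ with zeros and cut it into $r=\lceil(c\log N)/\ell\rceil$ pieces $e^1,\dots,e^r$ of length $\ell$.

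Let $V=[r]\times\{0,1\}^\ell$, divided into $r$ blocks by the first coordinate. The variable $(i,\alpha)$ is *active* for $a\in\mathcal A$ if $\alpha=a^i$, and for $b\in\mathcal B$ if $\alpha\perp b^i$. Thus $a\perp b$ iff every block contains a variable active for both.

The labelled team $A$ has a row $s_{e,w}$ for each $e\in\mathcal A\cup\mathcal B$ and $w\in\{0,1\}^r$:
$$s_{e,w}(i,\alpha)=\begin{cases}w_i&\text{if }(i,\alpha)\text{ is active for }e,\\ (e,w_i)&\text{otherwise.}\end{cases}$$
These rows are distinct, since every $e$ has an inactive variable. The label of $s_{e,w}$ is the parity of $w$ if $e\in\mathcal A$, and the opposite parity if $e\in\mathcal B$. The labelled team $A'$ has the rows $s_w(i,\alpha)=w_i$, labelled by the parity of $w$.

If $X$ misses a block $i$, then every $X$-class of either team contains both labels, because we can flip $w_i$. If $X$ meets every block, rows that agree on $X$ have the same $w$. In that case the $X$-classes of $A'$ are singletons, and $A$ has an $X$-class with both labels iff all of $X$ is active for some $a\in\mathcal A$ and some $b\in\mathcal B$.

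So if there is no orthogonal pair, spectra are the same function of labels in both teams. If there is one, some row of $A$ has a spectrum that does not occur in $A'$. By Lemma 2.2, $\widehat A\sim\widehat{A'}$ iff there is no orthogonal pair.

These models have $k=O(\log N)$, $n=N^{1+c/\ell+o(1)}$ and $n'=N^{c/\ell+o(1)}$. Building them and running the supposed algorithm takes time $N^{2-\varepsilon+(2+C)c/\ell+o(1)}$. For every $c$, a large enough $\ell$ makes this $O(N^{2-\varepsilon/2})$, contradicting OVH. ∎

## 4 Small Bisimilar Models

Our strategy is to build a table from any proper colouring of a graph, so that the size of the table depends on the number of colours while its bisimulation class depends only on the graph. The trivial colouring then supplies a large member of the class. We show that the class has a small member only if the graph has a good colouring.

Fix $d\geq1$ and a graph $G=(U,E)$ with $N\geq2$ vertices and chromatic number $\chi$. Let $W=[d]\times U$ and $V=W\cup\{z\}$, and call $\{i\}\times U$ the *$i$-th block*. For $p=(i,v)\in W$ put
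$$X_p=\{p\}\cup\{(j,u)\in W\mid j\neq i\},\qquad Y_p=X_p\cup\{(i,u)\mid uv\in E\}.$$
The labels are $*$ and the pairs $(p,j)\in W\times\{0,1\}$. Put $Y_*=W$ and $Y_{(p,j)}=Y_p$.

**Definition 4.1 (Team of a Colouring).** Let $F=\mathbb Z_2^m$ and let $f:U\to F\setminus\{0\}$ be a proper colouring of $G$. For $p=(i,v)$, let $e_p\in F^d$ have $f(v)$ in coordinate $i$ and $0$ elsewhere. The labelled team $A_f$ has the following rows, for $a\in F^d$.

- A *main row* $s_a$, labelled $*$, with $s_a(i,u)=\{a_i,\,a_i+f(u)\}$. It is its own *base*.
- For each label $(p,j)$, a *test row* $t_{p,a,j}$ with that label. It agrees on $Y_p$ with its *base* $s_{a+je_p}$, and gives $z$ the value $(p,a)$.

Every entry not specified here receives a value that occurs nowhere else.

These rows are distinct, so $|A_f|=(2dN+1)|F|^d$.

**Lemma 4.1 (Hiding Lemma).** *The pair $(X,\theta')$ belongs to the spectrum of a row of $A_f$ labelled $\theta$ iff one of the following holds:*

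1. *$\theta'=\theta$;*
2. *$X\subseteq Y_\theta\cap Y_{\theta'}$;*
3. *$\{\theta,\theta'\}=\{(p,0),(p,1)\}$ and $X\subseteq X_p\cup\{z\}$, for some $p$.*

*Hence the teams $A_f$, for all choices of $F$ and $f$, are plainly bisimilar.*

*Proof.* For $\theta'=\theta$ the row itself is a witness, so let $\theta'\neq\theta$. Every main row is the base of exactly one row of each label. The row labelled $\theta'$ with the same base as the given row agrees with it on $Y_\theta\cap Y_{\theta'}$.

Outside this set, rows labelled $\theta$ and $\theta'$ can agree only on $z$, and they do so only if they are $t_{p,a,0}$ and $t_{p,a,1}$ for some $p=(i,v)$ and $a$. These two rows agree on all blocks other than the $i$-th. They agree on $(i,u)\in Y_p$ iff $f(v)\in\{0,f(u)\}$. Since $f$ is proper and avoids $0$, this means $u=v$. So their agreement set is exactly $X_p\cup\{z\}$. ∎

**Lemma 4.2 (Recovery Lemma).** *Every labelled team $B$ plainly bisimilar to $A_f$ has at least $\chi^d$ rows labelled $*$.*

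*Proof.* By totality, the rows of $B$ have the spectra listed in Lemma 4.1. Call those labelled $*$ main rows. Given a main row $s$ and $p=(i,v)$, we can choose $t$ labelled $(p,0)$, then $t'$ labelled $(p,1)$, and then a main row $s[p]$, such that
$$s=_{Y_p}t=_{X_p\cup\{z\}}t'=_{Y_p}s[p].$$
If $u$ is a neighbour of $v$, the pair $(\{z,(i,u)\},(p,1))$ is not in the spectrum of $t$. So $t$ and $t'$ differ on $(i,u)$. Therefore $s[p]$ agrees with $s$ on $X_p$ and differs from it on $(i,u)$ for every neighbour $u$ of $v$.

For an edge $uv$, the row $s[(i,u)]$ agrees with $s$ on $(i,u)$, while $s[(i,v)]$ does not. Thus sending $v$ to the restriction of $s[(i,v)]$ to block $i$ is a proper colouring of $G$. It follows that there are $\chi$ main rows which agree with $s$ on all other blocks and differ pairwise on block $i$.

We now show by induction on $i$ that, for every main row $s$, at least $\chi^i$ main rows agree with $s$ on blocks $i+1,\dots,d$. This is trivial for $i=0$. For $i\geq1$, take the $\chi$ rows just found. Each agrees on blocks $i,\dots,d$ with at least $\chi^{i-1}$ main rows, and these $\chi$ sets of rows are disjoint. The case $i=d$ is the lemma. ∎

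We use the following theorem of Zuckerman [13], who derandomized a reduction of Feige & Kilian [6].

**Theorem 4.1 (Zuckerman).** *For every $\eta\in(0,\frac12)$ it is NP-hard to distinguish $N$-vertex graphs with $\chi\leq N^\eta$ from those with $\chi\geq N^{1-\eta}$.*

**Theorem 4.2 (Contraction Gap).** *Let $\varepsilon\in(0,\frac12)$. Given a pure model $\mathbb M$ with $n$ rows and $k\leq n^\varepsilon$ variables, it is NP-hard to distinguish the following cases.*

- **(Small)** *$k\cdot\mathrm{opt}(\mathbb M)\leq n^\varepsilon$.*
- **(Large)** *Every model bisimilar to $\mathbb M$ has at least $n^{1-\varepsilon}$ rows and at least $n^{1-\varepsilon}$ objects.*

*Proof.* Put $d=\lceil5/\varepsilon\rceil$ and apply Theorem 4.1 with $\eta=1/d$. We may assume that $N$ exceeds any constant depending on $d$. For each colouring $f$, the model $\widehat{A_f}$ has $k=3dN+2$ variables and $(dN+3)(2dN+1)|F|^d$ rows.

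Choose $F$ with $N<|F|\leq2N$ and an injective $f$, and let $\mathbb M=\widehat{A_f}$. This model is computable in polynomial time, and $N^d\leq n=O(N^{d+2})$. Hence
$$n^\varepsilon\geq N^5\qquad\text{and}\qquad n^{1-\varepsilon}=O(N^{d-3}).$$

If $\chi\leq N^{1/d}$, there is a proper colouring $g$ by non-zero elements of some $\mathbb Z_2^m$ of order at most $2N^{1/d}$. By Lemmas 4.1 and 2.2, $\widehat{A_g}\sim\mathbb M$. So $k\cdot\mathrm{opt}(\mathbb M)=O(N^4)$, and (Small) holds.

If $\chi\geq N^{1-1/d}$, then by Lemmas 2.2 and 4.2 every model bisimilar to $\mathbb M$ has at least $\chi^d\geq N^{d-1}$ rows and objects. So (Large) holds. ∎

A *canonization* is a function $K$ on models such that $K(\mathbb M)\sim\mathbb M$, and $K(\mathbb M)=K(\mathbb M')$ whenever $\mathbb M\sim\mathbb M'$.

**Corollary 4.1 (Contraction and Canonization).** *For pure models with $n$ rows and an unbounded number $k$ of variables, each of the following tasks can be solved in polynomial time iff $\mathrm P=\mathrm{NP}$.*

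1. *Computing a bisimilar model with $\mathrm{opt}(\mathbb M)$ rows.*
2. *Computing one with at most $n^{1-\delta}\,\mathrm{opt}(\mathbb M)$ rows, for some fixed $\delta\in(0,1)$.*
3. *Computing one with at most $(2k\cdot\mathrm{opt}(\mathbb M))^c$ rows, for some fixed $c$.*
4. *Computing a canonization.*

*Proof.* Renumbering the values within a column preserves bisimilarity. So it suffices to consider tables whose entries are numbers bounded by the number of rows. If P = NP, Proposition 3.1 and binary search let us find, among such tables bisimilar to $\mathbb M$ with fewest rows, the lexicographically first. This solves all four tasks.

A solution to (1) solves (2). A polynomial-time canonization $K$ solves (3), because $K(\mathbb M)$ is also the output of $K$ on a smallest table in the class, whose code has length polynomial in $k\cdot\mathrm{opt}(\mathbb M)$.

Finally, run an algorithm for (2) or (3) on the models of Theorem 4.2. In case (Small) its output has at most $n^{1-\delta+\varepsilon}$ or $(2n^\varepsilon)^c$ rows, respectively. For small $\varepsilon$ and large $n$ this is less than $n^{1-\varepsilon}$, so the size of the output separates the two cases. ∎

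**Corollary 4.2.** *Unless $\mathrm P=\mathrm{NP}$, guarded bisimilarity has no canonization that runs in polynomial time when the signature is part of the input.*

*Proof.* Turn $A_f$ into a structure by making the value sets of its columns disjoint and collecting the rows of each label in a $|V|$-ary relation. The maps $s(y)\mapsto s'(y)$ between plainly bisimilar rows, with their restrictions, form a guarded bisimulation. So by Lemma 4.1 the structures for different $f$ are guarded bisimilar.

Conversely, in a structure guarded bisimilar to these, each tuple lies in at most one relation, and the tuples in the relations form a labelled team. The guarded back-and-forth conditions make this team plainly bisimilar to $A_f$. By Lemma 4.2 it has at least $\chi^d$ rows.

Suppose that a canonization runs in time $O(L^c)$ on inputs of length $L$. Apply it to the structure for an injective $f$. The output has length $O(N^{5c})$ if $\chi\leq N^{1/d}$, and at least $N^{d-1}$ if $\chi\geq N^{1-1/d}$. For $d>5c+1$, Theorem 4.1 gives P = NP. ∎

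### 4.1 A Fixed Number of Variables

The reduction above needs a growing set of variables. For exact minimization, three suffice. We use the theorem of Bhatt & Cosmadakis [4] that it is NP-complete to decide whether a tree is isomorphic to a subgraph of the grid $\mathbb Z^2$.

**Theorem 4.3 (Three Variables).** *Given a number $b$ and a dependence model $\mathbb M$ over $\{x,y,z\}$ with any number of ternary predicates, it is NP-complete to decide whether $\mathrm{opt}(\mathbb M)\leq b$.*

*Proof.* For membership in NP, guess a model no larger than $\mathbb M$ in rows, with no unused objects, and check bisimilarity.

For hardness, let $T$ be a tree with $\nu\geq2$ vertices. Put $m=2\nu+2$ and let $Q$ be the toroidal grid on $\mathbb Z_m^2$, which has $2m^2$ edges. An embedding of $T$ in $\mathbb Z^2$ projects to one in $Q$, and an embedding in $Q$ lifts because $T$ is a tree. Divide the bipartite graphs $P_1=Q$ and $P_2=T$ into left and right vertices. After a translation, any embedding of $T$ in $Q$ respects sides. Let $\mu$ be the total number of edges of $P_1$ and $P_2$.

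A *host* consists of a bipartite graph $H$ of minimum degree at least 2, embeddings $h_i:P_i\to H$, and an edge-transitive group $\Gamma$ of automorphisms, all respecting sides. Its model has the $\mu|\Gamma|$ rows
$$(x,y,z)=\big((i,g),\ gh_i(u),\ gh_i(v)\big),$$
where $g\in\Gamma$ and $e=uv$ is an edge of $P_i$ with $u$ on the left. We call $e$ the label of this row, and let a predicate $R_e$ hold of exactly the rows labelled $e$.

For a row labelled $e=uv$ in $P_i$, the labels in its $X$-class are as follows.

| $X$ | labels |
|---|---|
| $x\notin X$ | all $\mu$ labels |
| $\{x\}$ | the edges of $P_i$ |
| $\{x,y\}$ | the edges of $P_i$ at $u$ |
| $\{x,z\}$ | the edges of $P_i$ at $v$ |
| $\{x,y,z\}$ | $e$ |

If $x\notin X$, then $X$ is closed, by edge-transitivity and the degree bound. If $x\in X$, the class is a copy of the listed set of edges, so $e$ determines which variables are constant on it. By Lemma 2.1, equality of labels is a dependence bisimulation between the models of any two hosts.

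Let $\mathbb M$ be the model of the host $K_{q,q}$ with $q=m^2/2$ and $\Gamma=\mathbb Z_q^2$, and let $b=2m^2\mu$. If $T$ embeds in $Q$, then $Q$ is a host, with the group generated by the quarter turn about the origin and the translations of even coordinate sum. This group has order $2m^2$, so $\mathrm{opt}(\mathbb M)\leq b$.

Conversely, let $\mathbb N\sim\mathbb M$ have at most $b$ rows. Each of its rows has a unique label, and the table above holds in $\mathbb N$. Let $H'$ be the bipartite graph whose edges are the pairs $(s(y),s(z))$ of $\mathbb N$. Each pair occurs with all $\mu$ labels, so $H'$ has at most $2m^2$ edges.

An $x$-class with labels from $Q$ contains all $2m^2$ of them, on distinct pairs. It therefore has one row per label and covers $H'$. By the table, two of its rows agree on $y$ iff their labels share a left vertex, and similarly for $z$. Thus $H'\cong Q$.

In an $x$-class with labels from $T$, choose one row per edge, working outwards through the tree. Once a row has been chosen for an edge at a vertex, choose the rows for the other edges at that vertex from its $\{x,y\}$-class or $\{x,z\}$-class, according to the side. This defines a homomorphism $T\to H'$. It is injective, because within an $x$-class the value of $y$ determines the left vertex of the label, and the value of $z$ determines the right vertex. So $T$ embeds in $Q$. ∎

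**Proposition 4.1 (Two Variables).** *For models over $\{x,y\}$ with predicates of bounded arity, $\mathrm{opt}(\mathbb M)$ is computable in polynomial time.*

*Proof.* Call the bisimilarity classes of rows of $\mathbb M$ *types*. The *$x$-kind* of a type $\theta$ is the set of types in the $x$-class of a row of type $\theta$. The $x$-kinds partition the types, and so do the $y$-kinds. For $\theta$ with $x$-kind $u$ and $y$-kind $v$, put $c_\theta=|u\cap v|$. Put $\alpha_\theta=2$ if $u=\{\theta\}$ and $D_xy$ fails at $\theta$, and $\alpha_\theta=1$ otherwise. Define $\beta_\theta$ symmetrically.

Suppose that a bisimilar model has $n_u$ values of $x$ of kind $u$, and $n_v$ values of $y$ of kind $v$. Each of the former lies in at least $\alpha_\theta$ rows of type $\theta$, and each of the latter in at least $\beta_\theta$. So there are at least $e_\theta=\max(\alpha_\theta n_u,\beta_\theta n_v)$ rows of type $\theta$. The following inequalities hold, as do their versions with $x$ and $y$ exchanged:

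- $n_v\geq\alpha_\theta c_\theta$;
- $n_u\geq\beta_\theta n_v$, if $D_xy$ holds at $\theta$;
- $n_u\geq2$, if $u$ is the only $x$-kind and $D_\emptyset x$ fails.

This system is monotone and $\mathbb M$ supplies a solution. Its least positive solution is therefore found in polynomial time by iteration. We show that this solution is realized with exactly $\sum_\theta e_\theta$ rows.

Take disjoint sets of values of the given sizes. If $|u\cap v|\geq2$ and, say, $n_u\geq n_v$, give the $j$-th type of $u\cap v$ the pairs $(i,\,i+j\bmod n_v)$ for $0\leq i<n_u$. If $u\cap v=\{\theta\}$, choose $e_\theta\leq n_un_v$ pairs so that the degrees on each side differ by at most one; a choice minimizing the sum of squared degrees does this. Interpret the predicates as the types prescribe, which is consistent because types of one kind agree on atoms in the corresponding variable.

Each value now occurs with exactly the types of its kind. The atoms $D_xy$ and $D_yx$ are correct by the second inequality and the choice of $\alpha_\theta,\beta_\theta$. The atoms $D_\emptyset x$ and $D_\emptyset y$ are correct by the third inequality and minimality. So equality of types is a dependence bisimulation. ∎

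## 5 Conclusion

With unboundedly many variables, dependence bisimilarity of pure models can be checked, and its classes named, in polynomial time. Finding a canonical or even an approximately smallest member of a class is possible in polynomial time only if P = NP. No efficient refinement of the finite model construction in [9] can therefore be close to optimal on every input, unless P = NP. Under OVH, the exponential dependence on the number of variables can be removed from checking only at the price of essentially quadratic time.

Two questions remain open. For two tables of equal size, our bounds on checking leave a gap between $n^2$ and $n^3$. For a fixed number of variables we have shown hardness only of exact minimization, and we do not know whether canonization is possible in time $g(k)\cdot n^{O(1)}$ for some function $g$.
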